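\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\tf}[1]{\boldsymbol{#1}}
\newcommand{\Ph}{\tf\Phi}
\newcommand{\Phb}{\bar{\tf\Phi}}
\newcommand{\Ps}{\tf\Psi}
\newcommand{\Dl}{\tf\Delta}
\newcommand{\Th}{\tf\Theta}
\newcommand{\W}{\tf W}
\newcommand{\what}{\hat{\tf w}}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ic}{\mathcal I}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\diag}{diag}

\title{Exact Robust Performance Conditions for State-Feedback System Level Synthesis with Sparse Time-Varying Uncertainty}
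\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that state-feedback System Level Synthesis (SLS) for robust performance remains convex when the model uncertainty has an arbitrary sparsity pattern. The uncertainty is a norm bounded, causal, linear time-varying operator, and uncertainty and performance are measured in the same induced $\ell_p$ norm, $1<p\le\infty$. If each output of the uncertainty enters a single state equation, as it does for sparse perturbations of the system matrices $(A,B)$, our conditions are necessary, sufficient, and jointly convex in suitably transformed system responses, scalings, and performance level. They admit delay and locality constraints, and give the optimal value over all linear controllers, including time-varying ones. Under a finite impulse response constraint they form one linear program for $\mathcal L_1$ control and one semidefinite program for $\mathcal H_\infty$ control. This extends the unstructured $\mathcal L_1$ condition of Matni and Sarma in two directions that they left open. We also show that if an uncertainty output may enter two state equations, then deciding whether any finite performance level is achievable is NP-hard, for $\mathcal L_1$ control without structural constraints and for $\mathcal H_\infty$ control with sparsity constraints.
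\end{abstract}

\section{Introduction}

The errors in a model of a large network are rarely arbitrary. The strength of a link may be poorly known, while the absence of a link is certain. A design that ignores this can reject controllers that work well on every plausible system. Robust control accounts for such structure through scalings. For block-diagonal time-varying uncertainty, scaled small gain tests are exact in $\ell_\infty$ \cite{KP}, in $\ell_2$ \cite{MT,Shamma}, and in general $\ell_p$ \cite{YD}. The difficulty lies in synthesis, where the scalings multiply the closed loop map. The usual remedies are to alternate between the two, with no guarantee of global optimality, or to run a global nonconvex search \cite{KSV}. Convex formulations are known for centralized $\mathcal H_\infty$ state feedback \cite{Packard,ZKSN} and for positive systems \cite{Briat}.

System Level Synthesis (SLS) \cite{WMD,WMDsep} optimizes directly over closed loop responses, on which delay and locality requirements are linear constraints. Matni and Sarma \cite{MS} used it to obtain an exact convex condition for robust $\mathcal L_1$ performance under such constraints, provided that the perturbation of $(A,B)$ is unstructured. They asked what happens when the perturbation respects the network topology, and whether an $\mathcal H_\infty$ counterpart exists. Li and Doyle \cite{LD} subsequently treated robust stability under diagonal uncertainty, traded off against a nominal cost, by an alternating heuristic called D-$\Phi$ iteration. They left robust performance and block-diagonal uncertainty open. In finite horizon predictive control, Chen et al.\ \cite{CPMM} and Sieber et al.\ \cite{SDZ} cover the model error by a filtered disturbance and optimize the filter together with the responses, which gives convex sufficient conditions. We know of no earlier condition for localized synthesis under general structured uncertainty that is both convex and exact.

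This paper provides one, for state feedback, causal linear time-varying uncertainty, and every induced $\ell_p$ norm with $1<p\le\infty$. We establish:
\begin{itemize}
\item An exact scaled small gain theorem for uncertainty with one overall norm bound and an \emph{arbitrary} sparsity pattern (Theorem \ref{thm:analysis}). The pattern appears only through order relations between diagonal scalings. For $p=\infty$ this reduces to the block-diagonal case by splitting the uncertainty into rows; for $p<\infty$ the norm bound couples the rows. The theorem also shows that time-varying linear controllers do no better than time-invariant ones under the same delay and locality constraints.
\item Our main result, an exact convex description of the time-invariant controllers achieving robust performance, when each uncertainty output enters one state equation (Theorem \ref{thm:main}). For $p=2$ an output may enter a whole subsystem whose states share the same sparsity constraints. With a finite impulse response (FIR) constraint we obtain a single linear program for $p=\infty$ and a single semidefinite program for $p=2$, with neither alternation nor bisection.
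\item NP-hardness of the synthesis problem once an uncertainty output may enter two state equations, for $p=\infty$ without structural constraints and for $p=2$ with sparsity constraints (Theorem \ref{thm:hard}).
\end{itemize}

Several of our tools are borrowed. Convexity through direct sums of time-shifted signals, and perturbations that replay a signal later in time, come from the block-diagonal theory \cite{KP,MT,Shamma}. Averaging a time-varying closed loop over shifts is due to Shamma and Dahleh \cite{SD}; see \cite{KD,Dahleh} for time-varying control and robust performance. Absorbing a disturbance scaling into the system response is the change of variables of \cite{CPMM}, and the invariance of the constraints that it needs is of the kind studied in \cite{Furieri,Lee}. We show that, in our setting, a static scaling of this type loses nothing.

Section \ref{sec:prelim} states the problem. Section \ref{sec:analysis} analyzes a fixed controller, and Section \ref{sec:synthesis} proves the synthesis theorem. Section \ref{sec:large} gives the finite programs and the hardness result. An example and open questions follow in Sections \ref{sec:example} and \ref{sec:conclusion}.

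\section{Notation and Preliminaries}\label{sec:prelim}

Fix $1<p\le\infty$, and let $q\in[1,\infty)$ satisfy $1/p+1/q=1$. Signals and operators on the time axis $t=0,1,\dots$ are written in bold, and $\tf v^i$ is the $i$th scalar component of $\tf v$. The symbol $\|\cdot\|$ denotes the $\ell_p$ norm over all times and components, and the norm that it induces. Constant matrices act on signals pointwise in time.

A causal linear operator is a block lower triangular matrix $\tf R=(R(t,t'))$, and it is \emph{stable} if $\|\tf R\|<\infty$. If it is linear time-invariant (LTI), we write $R_h=R(t+h,t)$. The norm of an LTI operator is its $\mathcal H_\infty$ norm for $p=2$ and its $\mathcal L_1$ norm for $p=\infty$. For a time interval $\Ic$, let $\tf R_\Ic$ be the submatrix with rows and columns in $\Ic$. Causal operators satisfy
\begin{equation}\label{eq:compress}
(\tf R\tf R')_\Ic=\tf R_\Ic\tf R'_\Ic,\qquad \|\tf R_\Ic\|\le\|\tf R\|=\sup_L\|\tf R_{[0,L)}\|.
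\end{equation}

We consider the system with state $x_t\in\R^n$, $x_0=0$, and dynamics
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t+Ev_t,\qquad
z_t=Q\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad
y_t=H\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad \tf v=\Dl\tf y.
\end{equation}
The controller measures $\tf x$. The \emph{pattern} $\G$ is any set of index pairs $(i,k)$, and we say that $\tf v^i$ \emph{reads} $\tf y^k$ if $(i,k)\in\G$. The uncertainty ranges over
\[
\U=\{\Dl\text{ causal and linear}:\ \|\Dl\|\le1,\ \ \Dl^{ik}=0\text{ for }(i,k)\notin\G\}.
\]
The choice $E=I$, $H=\eps I$ describes perturbations $[\Dl_A,\Dl_B]$ of $[A,B]$ with norm at most $\eps$ and support in $\G$. Independent blocks with separate bounds are described by a block-diagonal $\G$ and weights in $H$.

Let $\Sc_1,\Sc_2,\dots$ be matrix subspaces, each defined by requiring certain entries to vanish. They encode sparsity, delay, and locality, and an FIR horizon $T$ if $\Sc_h=\{0\}$ for $h>T$. An \emph{admissible response} is a stable, strictly causal operator $\Ph=[\Ph_x;\Ph_u]$ such that, for all $t\ge0$ and $h\ge1$,
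\begin{equation}\label{eq:achievable}
\Phi_x(t+1,t)=I,\qquad \Phi_x(t+h+1,t)=\begin{bmatrix}A&B\end{bmatrix}\Phi(t+h,t),\qquad \Phi(t+h,t)\in\Sc_h.
\end{equation}
The two equalities are the SLS parameterization \cite{WMD,MS}. They hold for the nominal map $\tf w\mapsto(\tf x,\tf u)$ of every causal linear controller. Conversely, when they hold, the controller
\begin{equation}\label{eq:controller}
\hat w_t=x_{t+1}-\sum_{t'<t}\Phi_x(t+1,t')\hat w_{t'},\qquad \tf u=\Ph_u\what
\end{equation}
yields $(\tf x,\tf u)=\Ph\what$ and $\hat w_t=x_{t+1}-Ax_t-Bu_t$. On the system \eqref{eq:plant} it therefore gives
\[
\what=\tf w+E\tf v=\W_{\Dl}\tf w,\qquad \W_{\Dl}:=(I-E\Dl H\Ph)^{-1},
\]
where the inverse exists by strict causality. The closed loop map $\tf w\mapsto(\tf x,\tf u)$ is stable exactly when $\W_{\Dl}$ is. We define the robust performance of $\Ph$ as
\[
J(\Ph)=\sup_{\Dl\in\U}\|Q\Ph\W_{\Dl}\|
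\]
if $\W_{\Dl}$ is stable for each $\Dl\in\U$, and as $J(\Ph)=\infty$ otherwise. No uniform bound on $\W_{\Dl}$ is assumed. Let $\gamma_\star$ be the infimum of $J$ over all admissible responses, time-varying or not. The result that we extend is the following.

\begin{theorem}[Section 4, \cite{MS}]\label{thm:ms}
Let $p=\infty$, $E=I$, $H=\eps I$, and let $\G$ contain all pairs. For $\gamma>0$, a rational LTI admissible response has $J(\Ph)<\gamma$ if and only if
\begin{equation}\label{eq:ms}
\|Q\Ph\|+\gamma\eps\|\Ph\|<\gamma .
\end{equation}
\end{theorem}

\section{Scaled Small Gain for Arbitrary Patterns}\label{sec:analysis}

Call positive vectors $d=(d_i)$ and $e=(e_k)$ \emph{compatible} if $e_k\le d_i$ for all $(i,k)\in\G$, and write $D=\diag(d)$, $F=\diag(e)$. We show that robust performance is characterized by the existence of compatible vectors with
\begin{equation}\label{eq:scaled}
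\left\|\begin{bmatrix}\gamma^{-1}Q\\F^{-1}H\end{bmatrix}\Ph\begin{bmatrix}I&ED\end{bmatrix}\right\|<1 .
\end{equation}
Nothing is assumed about $E$ in this section.

\subsection{Sufficient Conditions}

\begin{proposition}\label{prop:suff}
If an admissible response satisfies \eqref{eq:scaled} for compatible $(d,e)$, then $J(\Ph)<\gamma$.
\end{proposition}

\begin{proof}
Fix $\Dl\in\U$. By \eqref{eq:compress} we may work on a finite horizon, as long as our bounds do not depend on it. Put $\tilde{\tf v}=D^{-1}\tf v$ and $\tilde{\tf y}=F^{-1}\tf y$. We claim that $\|\tilde{\tf v}\|\le\|\tilde{\tf y}\|$. For $p=\infty$ this follows from $\|\tf v^i\|\le\max_{k:(i,k)\in\G}\|\tf y^k\|\le d_i\|\tilde{\tf y}\|$, where an empty maximum is zero. For $p<\infty$ and $\lambda>0$, the components $\tf v^i$ with $d_i^{-p}>\lambda$ read only components $\tf y^k$ with $e_k^{-p}>\lambda$. Setting the other components of $\tf y$ to zero and using $\|\Dl\|\le1$ gives
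\[
\sum_{i:\,d_i^{-p}>\lambda}\|\tf v^i\|^p\le\sum_{k:\,e_k^{-p}>\lambda}\|\tf y^k\|^p .
\]
Integration over $\lambda$ proves the claim.

Let $\theta<1$ be the norm in \eqref{eq:scaled}. Then
\[
\|(\tf z/\gamma,\tilde{\tf v})\|\le\|(\tf z/\gamma,\tilde{\tf y})\|\le\theta\|(\tf w,\tilde{\tf v})\|.
\]
Hence $\|\tilde{\tf v}\|\le\frac{\theta}{1-\theta}\|\tf w\|$, so $\W_{\Dl}$ is stable. Taking $p$th powers, or maxima if $p=\infty$, the same inequality gives $\|\tf z\|\le\theta\gamma\|\tf w\|$.
\end{proof}

\subsection{Necessary Conditions}

Throughout this subsection $\Ph$ is an admissible response, possibly time-varying, with $\gamma_0:=J(\Ph)<\infty$. We first pass to a finite-dimensional setting in which causality plays no role.

A \emph{window} is a limit point of the matrices $\Ph_{[t,t+L)}$ as $t\to\infty$, for some fixed $L$. A \emph{sample} $N$ is a direct sum of finitely many windows, so that $\|N\|\le\|\Ph\|$. An \emph{experiment} $\X=(N,w,v)$ is a sample together with finite signals $w,v$ on its time set. It determines
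\[
\hat w=w+Ev,\qquad y=HN\hat w,\qquad z=QN\hat w .
\]
Experiments can be rescaled and combined by direct sums. A \emph{coupling} is a matrix $\Gamma$ from the space of $y$ to the space of $v$ with $\|\Gamma\|\le1$ and $\Gamma^{ik}=0$ for $(i,k)\notin\G$. It need not be causal. The \emph{defect} of $\X$ is $\delta=\min_\Gamma\|v-\Gamma y\|$.

\begin{lemma}\label{lem:replay}
There is a constant $C$ such that every experiment satisfies
\begin{equation}\label{eq:replay}
\|z\|\le\gamma_0\|w\|+C\delta,\qquad \|v\|\le C(\|w\|+\delta).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $v=\Gamma y$ for a coupling $\Gamma$, and let $N=N_1\oplus\dots\oplus N_\ell$. Consider the recursion
\begin{equation}\label{eq:rounds}
\hat w_{(r)}=w_{(r)}+E\Gamma HN\hat w_{(r-1)},\qquad z_{(r)}=QN\hat w_{(r)},\qquad r=1,\dots,R,\qquad \hat w_{(0)}=0 .
\end{equation}
The input $w_{(r)}=rw+Ev$ produces $\hat w_{(r)}=r\hat w$ and $z_{(r)}=rz$. Put $c_R=\|(1,\dots,R)\|\ge R^{1+1/p}/2$. The two outputs have norms $c_R\|\hat w\|$ and $c_R\|z\|$, and the input has norm at most $c_R(\|w\|+2\|Ev\|/R)$. Thus, if $\|z\|>\alpha\|w\|$, the gain of \eqref{eq:rounds} to $(z_{(r)})$ exceeds $\alpha$ for large $R$. The same is true with $\hat w$ in place of $z$.

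We now realize \eqref{eq:rounds} in the uncertain system, for fixed $R$. Choose disjoint time intervals $\Ic_{r,a}$, $1\le r\le R$, $1\le a\le\ell$, occurring in lexicographic order, with $\Ph_{\Ic_{r,a}}$ close to $N_a$. They can be chosen arbitrarily late and with arbitrarily small error. Call $\bigcup_a\Ic_{r,a}$ round $r$, and let $\Omega$ be the union of the rounds. Let $\Dl$ apply $\Gamma$ to its input in round $r$ and write the result in round $r+1$, for each $r<R$, and let it vanish elsewhere. Then $\Dl\in\U$.

To remove the interaction between different intervals, give each interval an independent uniform sign. Let $\Th$ multiply by that sign on the interval and by $1$ outside $\Omega$. Then $\Dl'=\Th\Dl\Th$ belongs to $\U$, and with $\Ph'=\Th\Ph\Th$ we have
\[
\Th\W_{\Dl'}\Th=\sum_{m=0}^{R-1}(E\Dl H\Ph')^m,\qquad
\Th Q\Ph\W_{\Dl'}\Th=Q\Ph'\sum_{m=0}^{R-1}(E\Dl H\Ph')^m .
\]
Restrict rows and columns to $\Omega$, and expand each product into blocks indexed by the intervals. A factor $\Ph'$ never moves backward in time, and a factor $\Dl$ advances the round. Within one product, different factors $\Ph'$ therefore involve disjoint sets of intervals. An off-diagonal block of $\Ph'$ carries the signs of two distinct intervals, so every product containing one has mean zero. The means of the two restricted operators are consequently obtained by replacing $\Ph'$ with $\bigoplus_{r,a}\Ph_{\Ic_{r,a}}$. As the approximation error tends to zero, these means converge to the two maps defined by \eqref{eq:rounds}.

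The norm of a mean is at most the largest norm being averaged. So $\|z\|>\gamma_0\|w\|$ would give some $\Dl'\in\U$ with $\|Q\Ph\W_{\Dl'}\|>\gamma_0$, which is impossible. Likewise, if $\|\hat w\|>\alpha\|w\|$, then there are an arbitrarily late finite interval $\Ic$ and some $\Dl'\in\U$ supported on $\Ic\times\Ic$ with $\|(\W_{\Dl'})_\Ic\|>\alpha$. Suppose that experiments of defect zero with this property existed for every $\alpha=1,2,\dots$. We could choose the corresponding intervals disjoint and add the perturbations. The sum $\Dl^*$ lies in $\U$, and by \eqref{eq:compress} it satisfies $(\W_{\Dl^*})_\Ic=(\W_{\Dl'})_\Ic$ on each of these intervals. Then $\W_{\Dl^*}$ would be unstable. Hence there is $\kappa$ such that all experiments of defect zero satisfy
\[
\|z\|\le\gamma_0\|w\|,\qquad \|\hat w\|\le\kappa\|w\|.
\]

For a general experiment, let $\Gamma$ attain the defect. The experiment $(N,\,w+E(v-\Gamma y),\,\Gamma y)$ has the same $\hat w,y,z$ and has defect zero. Therefore $\|z\|\le\gamma_0(\|w\|+\|E\|\delta)$ and $\|\hat w\|\le\kappa(\|w\|+\|E\|\delta)$. Since $\|v\|\le\delta+\|H\|\|\Ph\|\|\hat w\|$, this proves \eqref{eq:replay}.
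\end{proof}

We next extract the scalings. We use repeatedly that a vector can be mapped to any vector of no larger norm by a contraction of rank at most one.

\begin{proposition}\label{prop:nec}
For every $\gamma>\gamma_0$ there are compatible $(d,e)$ and $\theta<1$ such that every sample $N$ satisfies
\begin{equation}\label{eq:sample}
\left\|\begin{bmatrix}\gamma^{-1}Q\\F^{-1}H\end{bmatrix}N\begin{bmatrix}I&ED\end{bmatrix}\right\|\le\theta .
\end{equation}
\end{proposition}

\begin{proof}[Proof for $p<\infty$]
We view the uncertainty as transporting the quantities $Y_k=\|y^k\|^p$ along $\G$ to meet the demands $V_i=\|v^i\|^p$. For an experiment and a \emph{flow} $f=(f_{ik})\ge0$ supported on $\G$, set
\[
\beta=\sum_i\Big(V_i-\sum_kf_{ik}\Big)_++\sum_k\Big(\sum_if_{ik}-Y_k\Big)_+ .
\]
We claim that \eqref{eq:replay} holds with $\beta^{1/p}$ in place of $\delta$.

Decrease $f$, first just enough that $\sum_if_{ik}\le Y_k$ for all $k$, and then just enough that $\sum_kf_{ik}\le V_i$ for all $i$. The new flow satisfies $\sum_i(V_i-\sum_kf_{ik})\le\beta$. Take the direct sum of $R$ copies of the experiment. To each pair with $f_{ik}>0$ assign
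\[
R^y_{ik}=\lfloor Rf_{ik}/Y_k\rfloor\ \text{ copies of }y^k
\qquad\text{and}\qquad
R^v_{ik}=\lfloor R^y_{ik}Y_k/V_i\rfloor\ \text{ copies of }v^i .
\]
Since $\sum_iR^y_{ik}\le R$ and $\sum_kR^v_{ik}\le R$, no copy need be assigned twice. Since $R^v_{ik}V_i\le R^y_{ik}Y_k$, a contraction maps the assigned copies of $y^k$ to the assigned copies of $v^i$. These contractions occupy disjoint rows and disjoint columns, so together they form a coupling. The $p$th power of its error is
\[
\sum_i\Big(R-\sum_kR^v_{ik}\Big)V_i\le R\beta+O(1)\qquad\text{as }R\to\infty .
\]
Apply Lemma \ref{lem:replay} to the direct sum, divide by $R^{1/p}$, and let $R\to\infty$. This proves the claim.

Let $\mathcal C$ be the set of vectors
\[
\Big(\big(\textstyle\sum_kf_{ik}-V_i\big)_i,\ \ \big(Y_k-\sum_if_{ik}\big)_k,\ \ \|z\|^p-\gamma^p\|w\|^p\Big)
\]
arising from flows and from experiments with $\|w\|^p+\|v\|^p=1$. It is convex: combine the flows with weights $\lambda$ and $1-\lambda$, and take the direct sum of the experiments scaled by $\lambda^{1/p}$ and $(1-\lambda)^{1/p}$. It also has positive distance from the nonnegative orthant. Otherwise there would be a sequence with $\beta\to0$ and $\liminf(\|z\|^p-\gamma^p\|w\|^p)\ge0$. As $\gamma>\gamma_0$, the first inequality of the claim would force $\|w\|\to0$. The second would then force $\|v\|\to0$, contradicting the normalization.

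Strict separation now gives $(a,b,c)\ge0$ and $\eta>0$ such that the inner product of $(a,b,c)$ with every point of $\mathcal C$ is at most $-\eta$. Letting a single $f_{ik}$ tend to infinity shows that $a_i\le b_k$ for $(i,k)\in\G$. Taking $f=0$ shows that every experiment satisfies
\[
c\|z\|^p+\sum_kb_kY_k\le c\gamma^p\|w\|^p+\sum_ia_iV_i-\eta\,(\|w\|^p+\|v\|^p).
\]
Samples are uniformly bounded, so we may add the same small positive number to all entries of $(a,b,c)$ at the price of halving $\eta$. Rescale so that $c\gamma^p=1$. Then $d_i=a_i^{-1/p}$ and $e_k=b_k^{-1/p}$ are compatible, and the last display gives \eqref{eq:sample}.
\end{proof}

\begin{proof}[Proof for $p=\infty$]
Choose $\eta>0$ with $\gamma_0+C\eta<\gamma$. Call an experiment \emph{good} if
\[
\|w\|\le1\qquad\text{and}\qquad\|v^i\|\le\eta+\max_{k:(i,k)\in\G}\|y^k\|\quad\text{for all }i .
\]
Direct sums of good experiments are good. A good experiment has defect at most $\eta$, since for $p=\infty$ the rows of a coupling can be chosen independently, and each $v^i$ can use the largest $y^k$ that it reads. By Lemma \ref{lem:replay}, good experiments satisfy $\|z\|\le\gamma_0+C\eta$, and the supremum $d_i$ of $\|v^i\|$ over them is finite. Clearly $d_i\ge\eta$.

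Let $\X=(N,w,v)$ be any experiment with $\|w\|\le1$ and $\|v^i\|<d_i$ for all $i$, and let $y,z$ be its outputs. By taking a direct sum, we find a good $\X'$ with $\|v'^i\|\ge\|v^i\|$ for all $i$. Let $\X''$ be any experiment with $w''=0$ and $\|v''^i\|=\eta+\max_{k:(i,k)\in\G}\|y^k\|$ for all $i$. Then $\X\oplus\X'\oplus\X''$ is good. It follows that
\[
\|z\|\le\gamma_0+C\eta,\qquad \|y^k\|\le d_i-\eta\quad\text{for all }(i,k)\in\G .
\]
By continuity these bounds persist when $\|v^i\|\le d_i$. Set $e_k=\min_{i:(i,k)\in\G}d_i$, and take $e_k$ sufficiently large if $y^k$ is not read at all. Then $(d,e)$ is compatible and \eqref{eq:sample} holds.
\end{proof}

\subsection{Exactness and Time Invariance}

The blocks of an admissible response are uniformly bounded. By a diagonal argument, there is a sequence $T_m\to\infty$ along which the limits
\[
\bar\Phi_h=\lim_{m\to\infty}\frac1{T_m}\sum_{t<T_m}\Phi(t+h,t)
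\]
exist for all $h$. We call the resulting LTI operator $\Phb$ a \emph{time average} of $\Ph$.

\begin{theorem}\label{thm:analysis}
For every $E$ and $\G$, the following hold.
\begin{enumerate}
\item An LTI admissible response has $J(\Ph)<\gamma$ if and only if \eqref{eq:scaled} holds for some compatible $(d,e)$.
\item Every time average $\Phb$ of an admissible response $\Ph$ is admissible, and $J(\Phb)\le J(\Ph)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $L$, the matrix $\Phb_{[0,L)}$ is the limit of $T_m^{-1}\sum_{t<T_m}\Ph_{[t,t+L)}$. For constant matrices $U,V$ we thus have $\|U\Phb_{[0,L)}V\|\le\limsup_t\|U\Ph_{[t,t+L)}V\|$, and the right side equals $\|UNV\|$ for some window $N$. In particular $\Phb$ is stable. The constraints \eqref{eq:achievable} survive averaging, so $\Phb$ is admissible. If $J(\Ph)<\gamma$, the same bound and Proposition \ref{prop:nec} show that $\Phb$ satisfies \eqref{eq:scaled}. Proposition \ref{prop:suff} then gives $J(\Phb)<\gamma$, which proves part 2. Part 1 follows as well, since $\Phb=\Ph$ when $\Ph$ is LTI.
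\end{proof}

\begin{remark}
If $\G$ is a union of disjoint full blocks, all the $d_i$ and $e_k$ of one block can be taken equal. Part 1 then reduces to the classical tests of \cite{KP,MT,Shamma,YD}.
\end{remark}

\section{Robust Performance under Structured Model Uncertainty}\label{sec:synthesis}

Condition \eqref{eq:scaled} contains products of the response and the scalings. We remove them under either of the following hypotheses on the columns $E_i$ of $E$.
\begin{itemize}
\item[(a)] Each $E_i$ has at most one nonzero entry. In this case let $P_i=\diag(|E_{1i}|^q,\dots,|E_{ni}|^q)$.
\item[(b)] We have $p=2$, and $\Sc_hE_iE_i^\top\subseteq\Sc_h$ for all $h,i$. In this case let $P_i=E_iE_i^\top$.
\end{itemize}
Hypothesis (a) places no restriction on $H$, $\G$, or $\Sc_h$. In particular it covers perturbations $[\Dl_A,\Dl_B]$ with any sparsity pattern. For $p=2$, hypothesis (b) holds if the states are partitioned into subsystems, the columns of each $\Sc_h$ belonging to one subsystem share a sparsity pattern, and each $E_i$ is supported in one subsystem. Centralized control is the case of a single subsystem.

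For positive vectors $\tau=(\tau_i)$, $s=(s_k)$ and a number $g>0$, define
\[
\Sigma=I+\sum_i\tau_iP_i,\qquad S=\begin{bmatrix}gI&0\\0&\diag(s)\end{bmatrix},\qquad M=\begin{bmatrix}Q\\H\end{bmatrix}.
\]
Let $\mathcal F$ be the set of tuples $(\Ps,\tau,s,g)$, with $\Ps=[\Ps_x;\Ps_u]$ stable, strictly causal and LTI, such that
\begin{subequations}\label{eq:program}
\begin{align}
&\Psi_{x,1}=\Sigma,\qquad \Psi_{x,h+1}=\begin{bmatrix}A&B\end{bmatrix}\Psi_h,\qquad \Psi_h\in\Sc_h\qquad\text{for }h\ge1,\label{eq:prog-a}\\
&\tau>0,\quad s>0,\quad g>0,\qquad s_k\le\tau_i\quad\text{for }(i,k)\in\G,\label{eq:prog-b}\\
&\big\|S^{-1/q}M\Ps\Sigma^{-1/p}\big\|<1 .\label{eq:prog-c}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:main}
Let $1<p\le\infty$, let $\G$ be any pattern, and assume \emph{(a)} or \emph{(b)}.
\begin{enumerate}
\item The set $\mathcal F$ is convex.
\item For each $\gamma>0$, the LTI admissible responses with $J(\Ph)<\gamma$ are exactly the operators $\Ph=\Ps\Sigma^{-1}$ with $(\Ps,\tau,s,\gamma^q)\in\mathcal F$.
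\item The optimal robust performance over all admissible responses, including time-varying ones, satisfies $\gamma_\star^q=\inf\{g:(\Ps,\tau,s,g)\in\mathcal F\}$, where $\inf\emptyset=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} The constraints \eqref{eq:prog-a} and \eqref{eq:prog-b} are affine. For $p=\infty$, constraint \eqref{eq:prog-c} says that the absolute sum of each row of the impulse response of $M\Ps$ is less than the corresponding diagonal entry of $S$. This is convex. For $p<\infty$, duality shows that the norm in \eqref{eq:prog-c} is at most $\theta$ if and only if
\[
\langle\tf\xi,M\Ps\tf\chi\rangle\le\theta\,\|S^{1/q}\tf\xi\|_q\,\|\Sigma^{1/p}\tf\chi\|_p
\]
for all finitely supported $\tf\xi,\tf\chi$. This is equivalent to the family of inequalities
\begin{equation}\label{eq:young}
\langle\tf\xi,M\Ps\tf\chi\rangle\le\theta\Big(\frac1q\|S^{1/q}\tf\xi\|_q^q+\frac1p\|\Sigma^{1/p}\tf\chi\|_p^p\Big).
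\end{equation}
One direction is Young's inequality. For the other, apply \eqref{eq:young} to $(\lambda\tf\xi,\tf\chi/\lambda)$ and minimize over $\lambda>0$. The first term on the right of \eqref{eq:young} is linear in the diagonal matrix $S$. The second is linear in $\Sigma$, because $\Sigma$ is diagonal under (a) and $p=2$ under (b). For fixed $\theta$, the family \eqref{eq:young} thus defines an intersection of half-spaces. These sets increase with $\theta$, so their union over $\theta<1$ is convex.

\emph{Part 2.} Substitute $\tau_i=d_i^q$, $s_k=e_k^q$, and $g=\gamma^q$. Compatibility becomes \eqref{eq:prog-b}, and the left factor in \eqref{eq:scaled} becomes $S^{-1/q}M$.

We claim that $[I\ \ ED]$ and $\Sigma^{1/q}$ map the unit balls of their signal spaces onto the same set. Under (b), this holds because $[I\ \ ED][I\ \ ED]^\top=\Sigma$. Under (a), the equations
\[
w^j_t+\sum_iE_{ji}d_i\tilde v^i_t=\hat w^j_t
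\]
involve disjoint sets of unknowns for different $(t,j)$. By H\"older's inequality and its equality case, the least $\ell_p$ norm of a solution of one such equation is $|\hat w^j_t|/\Sigma_{jj}^{1/q}$. The least norm of a preimage of $\what$ is therefore $\|\Sigma^{-1/q}\what\|$, which proves the claim.

It follows that the norm in \eqref{eq:scaled} equals $\|S^{-1/q}M\Ph\Sigma^{1/q}\|$. With $\Ps=\Ph\Sigma$, this is the norm in \eqref{eq:prog-c}. Under either hypothesis $\Sc_h\Sigma\subseteq\Sc_h$, and equality holds because $\Sigma$ is invertible. So $\Ph$ is admissible exactly when $\Ps$ is stable and satisfies \eqref{eq:prog-a}. Now apply part 1 of Theorem \ref{thm:analysis}.

\emph{Part 3.} Combine part 2 with part 2 of Theorem \ref{thm:analysis}.
\end{proof}

\begin{remark}
In the setting of Theorem \ref{thm:ms}, all the $\tau_i$ and $s_k$ can be replaced by the single number $\bar\tau=\min_i\tau_i$. The conditions on $\Ph$ become
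\[
\|Q\Ph\|/\gamma<(1+\bar\tau)^{-1}<1-\eps\|\Ph\|,
\]
and eliminating $\bar\tau$ recovers \eqref{eq:ms}. Even in this case, Theorem \ref{thm:main} removes the bisection on $\gamma$ used in \cite{MS}.
\end{remark}

\begin{remark}
The operator $\Ph$ is rational exactly when $\Ps$ is, so parts 1 and 2 also hold within the class of finite-dimensional controllers. In part 3 the operator $\Ps$ is not required to be rational; it is automatically so when an FIR horizon is imposed.
\end{remark}

\section{Large-Scale Distributed Control}\label{sec:large}

\subsection{Linear and Semidefinite Programs}

\begin{corollary}\label{cor:finite}
Assume \emph{(a)} or \emph{(b)}, and let $\Sc_h=\{0\}$ for $h>T$.
\begin{enumerate}
\item For $p=\infty$, $\gamma_\star$ is the infimum of $g$ subject to \eqref{eq:prog-a}, \eqref{eq:prog-b}, and
\begin{equation}\label{eq:lp}
\sum_{h=1}^T\sum_{j=1}^n|(Q\Psi_h)_{lj}|<g\quad\text{for all }l,\qquad
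\sum_{h=1}^T\sum_{j=1}^n|(H\Psi_h)_{kj}|<s_k\quad\text{for all }k .
\end{equation}
\item For $p=2$, $\gamma_\star^2$ is the infimum of $g$ subject to \eqref{eq:prog-a}, \eqref{eq:prog-b}, and
\begin{equation}\label{eq:sdp}
\begin{bmatrix}S&M\Psi(\zeta)\\ \Psi(\zeta)^*M^\top&\Sigma\end{bmatrix}\succ0\quad\text{for all }|\zeta|=1,\qquad \Psi(\zeta)=\sum_{h=1}^T\Psi_h\zeta^{-h}.
\end{equation}
\end{enumerate}
These are, respectively, a linear and a semidefinite program of size polynomial in $T$ and the dimensions of the data.
\end{corollary}

\begin{proof}
Conditions \eqref{eq:lp} and \eqref{eq:sdp} restate \eqref{eq:prog-c}, the latter by a Schur complement. The matrix Fej\'er--Riesz theorem states that a Hermitian trigonometric matrix polynomial of degree at most $T$ with real coefficients is positive definite on the unit circle if and only if it equals $Z(\zeta)^*XZ(\zeta)$ for a real matrix $X\succ0$, where $Z(\zeta)=[I;\zeta I;\dots;\zeta^TI]$; see \cite{Dumitrescu}. Matching coefficients turns \eqref{eq:sdp} into $X\succ0$ and linear equations.
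\end{proof}

Under (a), passing from $\Ps$ to $\Ph$ only rescales columns, so the controller \eqref{eq:controller} has exactly the sparsity of $\Ps$. The linear program is also partially separable in the manner of \cite{WMDsep}: the constraints \eqref{eq:prog-a} split by columns, those in \eqref{eq:lp} split by rows, and \eqref{eq:prog-b} contributes one inequality per uncertain link. If all dimensions are $O(n)$, and the data and patterns have boundedly many nonzero entries per row and column, it has $O(nT)$ variables and nonzero coefficients.

\subsection{Uncertainty Entering Two State Equations}

An uncertain flow that leaves one node and enters another gives a column of $E$ with two nonzero entries. Theorem \ref{thm:analysis} still applies to such systems, but synthesis becomes hard.

\begin{theorem}\label{thm:hard}
Consider rational data in which each column of $E$ has at most two nonzero entries and $\G$ is a union of disjoint full blocks. Deciding whether $\gamma_\star<\infty$ is NP-hard
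\begin{enumerate}
\item for $p=\infty$, with no constraints $\Sc_h$;
\item for $p=2$, with sparsity constraints $\Sc_h$.
\end{enumerate}
Both statements remain true if the FIR horizon $T=1$ is imposed.
\end{theorem}

\begin{proof}
We reduce from 3-SAT, using systems with $A=0$, $B=0$, and $Q=I$. For such systems, $\gamma_\star<\infty$ if and only if there are compatible $(d,e)$ and a matrix $K$ with $[I;K]\in\Sc_1$ such that
\begin{equation}\label{eq:static}
\left\|F^{-1}H\begin{bmatrix}I\\K\end{bmatrix}ED\right\|<1 .
\end{equation}
Indeed, if $\gamma_\star<\infty$, Theorem \ref{thm:analysis} gives an LTI response satisfying \eqref{eq:scaled}, and we take $K=\Phi_{u,1}$. Conversely, given \eqref{eq:static}, the static feedback $u=Kx$ has a response of horizon one. This response satisfies \eqref{eq:scaled} once we multiply $(d,e)$ by a large constant and then take $\gamma$ large.

\emph{Construction.} In this proof subscripts label components, and $x\leftarrow v$ means $x_{t+1}=v_t$ apart from the disturbance. For each Boolean variable $\nu$, set
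\[
x_\nu\leftarrow v_\nu,\qquad y_\nu=u_\nu,\qquad y_{\neg\nu}=x_\nu-u_\nu .
\]
There is thus an output $y_\ell$ for every literal $\ell$. For each clause $c$, with literals $\ell(c,1),\ell(c,2),\ell(c,3)$, introduce an input $u_c$ and states
\[
x_{c1}\leftarrow v_{c1}-v_{c2},\qquad x_{c2}\leftarrow v_{c2}-v_{c3},
\]
where $v_{cr}$ reads $y_{\ell(c,r)}$. The clause has one more state $x_{c0}$ and an output $y_{c0}$. Every $v_\nu$ reads every $y_{c0}$.

For $p=2$, set
\[
x_{c0}\leftarrow v_{c3},\qquad y_{c0}=6(x_{c0}+u_c),
\]
and require the entry of $\Ph_u$ in row $u_c$ and column $x_{c0}$ to vanish. For $p=\infty$, set instead
\begin{gather*}
y_{c1}=x_{c1}+x_{c2}-u_c,\qquad y_{c2}=x_{c2}-u_c,\qquad y_{c3}=-u_c,\\
x_{c0}\leftarrow\sum_{r=1}^3(v'_{cr}+v''_{cr}),\qquad y_{c0}=0.3\,x_{c0},
\end{gather*}
where $v'_{cr}$ reads $y_{cr}$ and $v''_{cr}$ reads $y_{\neg\ell(c,r)}$. In both cases $E$ and $\G$ have the stated form.

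Regard $x=Ev$, $u=Kx$, and $y$ as linear functions of $v$. For a clause $c$, let $\lambda_r$ be the coefficient of $v_{cr}$ in $v_{c3}+u_c$. In both cases $u_c$ depends on $v_{c1},v_{c2},v_{c3}$ only through $x_{c1}$ and $x_{c2}$, so $\lambda_1+\lambda_2+\lambda_3=1$. Every such $\lambda$ is realized by a linear combination $u_c$ of these two states. Note that $y_{c0}=6(v_{c3}+u_c)$ for $p=2$, and that $y_{cr}=v_{cr}-(v_{c3}+u_c)$ for $p=\infty$ and $r=1,2,3$.

\emph{Satisfiable formulas.} Fix a satisfying assignment. Take $u_\nu=0$ if $\nu$ is true and $u_\nu=x_\nu$ otherwise. Then $y_\ell=0$ for true literals, and $y_\ell=v_\nu$ for the false literal of $\nu$. In each clause choose a position $r_0$ holding a true literal, and choose $u_c$ so that $v_{c3}+u_c=v_{cr_0}$. Set $d_\nu=e_{c0}=1$, and set $e_\ell=0.01$ for true literals and $e_\ell=1.01$ for false ones. For $p=\infty$ also set $e_{cr}=e_{\ell(c,r)}+0.02$. Each remaining component of $v$ reads a single output, and we give it the scaling of that output.

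For $p=2$, the matrix in \eqref{eq:static} has at most one nonzero entry in each row and column, equal to $1/1.01$ or $0.06$. For $p=\infty$, its absolute row sums are at most $1/1.01$ for $y_\ell$, at most $(d_{cr}+0.01)/(d_{cr}+0.02)$ for $y_{cr}$, and equal to $0.3\cdot3\cdot1.04<1$ for $y_{c0}$. So \eqref{eq:static} holds.

\emph{Unsatisfiable formulas.} Suppose that \eqref{eq:static} holds, and normalize so that $\min_\nu d_\nu=1$. Then $e_{c0}\le1$ for all $c$. The coefficients of $v_\nu$ in $y_\nu$ and $y_{\neg\nu}$ add up to one, and every entry of the scaled matrix has modulus less than one. Hence $e_\nu+e_{\neg\nu}\ge d_\nu\ge1$. For each variable, declare false one literal with $e_\ell\ge1/2$. Some clause $c$ has only false literals, so $d_{cr}\ge e_{\ell(c,r)}\ge1/2$ for $r=1,2,3$.

For $p=2$, some $|\lambda_r|$ is at least $1/3$. The scaled matrix then has an entry of modulus $6|\lambda_r|d_{cr}/e_{c0}\ge1$, a contradiction. For $p=\infty$, adding the row sum conditions for $y_{c1},y_{c2},y_{c3}$ gives
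\[
\sum_re_{cr}\ge\sum_rd_{cr}\big(|1-\lambda_r|+2|\lambda_r|\big)\ge\sum_rd_{cr}(1+|\lambda_r|)\ge\sum_rd_{cr}+\tfrac12 .
\]
The scalings of $v'_{cr}$ and $v''_{cr}$ satisfy $d'_{cr}\ge e_{cr}$ and $d''_{cr}\ge e_{\neg\ell(c,r)}\ge1-d_{cr}$. So $\sum_r(d'_{cr}+d''_{cr})\ge3.5$, and the row $y_{c0}$ has absolute sum at least $1.05$. This again contradicts \eqref{eq:static}.
\end{proof}

\begin{remark}
For $p=2$ and an FIR horizon as the only constraint, hypothesis \emph{(b)} holds for every $E$, and Corollary \ref{cor:finite} gives a semidefinite program. This agrees with the convexity of centralized synthesis \cite{Packard,ZKSN}, and explains why part 2 uses sparsity constraints.
\end{remark}

\section{Example}\label{sec:example}

Let $p=\infty$ and $n\ge2$, and consider the chain
\[
x^j_{t+1}=3x^{j-1}_t+u^j_t+w^j_t+v^j_t,\qquad j=1,\dots,n,\qquad x^0_t\equiv0,
\]
with $z=x$ and $H=\eps I$. Only the existing links are uncertain, so $\tf v^j$ reads only the output $\eps\tf x^{j-1}$.

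The program \eqref{eq:program} can be solved by hand. Write $\sigma_j=1+\tau_j$. Row $j$ of $\Ps_x$ has absolute sum at least $\sigma_j$, so feasibility requires $\sigma_1>1$, $\sigma_j>1+\eps\sigma_{j-1}$ for $j\ge2$, and $g>\max_j\sigma_j$. These inequalities also suffice, as the nearest neighbor choice $\Psi_1=[I;-A]\Sigma$, $\Psi_h=0$ for $h>1$, shows. Hence
\[
\gamma_\star=1+\eps+\dots+\eps^{n-1}.
\]
For $\eps=1/2$ this is below $2$ for chains of every length.

In contrast, let $\Ph$ be any LTI admissible response, and let $\phi$ be the $(2,1)$ entry of $\Phi_{u,1}$. The $(2,1)$ entry of $\Phi_{x,2}$ is $3+\phi$, so $\|\Ph\|\ge\max\{|\phi|,\,1+|3+\phi|\}\ge2$. For $\eps=1/2$, the unstructured condition \eqref{eq:ms} therefore fails for every LTI controller and every $\gamma$.

\section{Conclusion and Future Work}\label{sec:conclusion}

For norm bounded, causal, linear time-varying uncertainty, a sparsity pattern amounts to a set of order relations between diagonal scalings. When each uncertainty output enters one state equation, these scalings can be absorbed into the columns of the state-feedback response without affecting delay or locality constraints. Robust performance synthesis is then exactly convex for every $1<p\le\infty$. With two state equations per output it is NP-hard, for $\mathcal L_1$ control and for sparsity constrained $\mathcal H_\infty$ control.

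Our necessity proof uses perturbations that vary in time and have long memory. For time-invariant or parametric perturbations the conditions remain sufficient, and it would be useful to bound their conservatism. We have not treated output feedback, where the achievability constraints couple the columns of the response, nor the combination of a nominal cost with a stability margin considered in \cite{LD}. It also remains to determine which network topologies make uncertain flows between nodes tractable.

\end{document}
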